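\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{A Short Proof of the Gaussian Achievability Bound for Noisy Permutation Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feng, Li, Lv and Jin gave a Gaussian lower bound, with an unspecified constant remainder, on the logarithm of the maximal code size of a noisy permutation channel whose matrix is square, strictly positive and of full rank. We derive this bound in a few lines by averaging over the translates of a cubic grid and applying the de Moivre--Laplace theorem. The proof needs no lattice boundary estimate, no comparison of error events, no Berry--Esseen bound and no strict positivity. For a fixed error probability and all sufficiently large blocklengths, the remainder may be taken to be zero. For binary alphabets, this last refinement uses one extra change of variable.
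\end{abstract}

\section{Introduction}

A \emph{noisy permutation channel} sends a word through a discrete memoryless channel (DMC) $W$ and then shuffles its letters uniformly at random. Makur \cite{makur} showed that its capacity, measured on the scale $\log n$, is at least $(\mathsf{rank}(W)-1)/2$. Tang and Polyanskiy \cite{tang} proved the matching converse for strictly positive $W$.

Finite blocklength analysis \cite{ppv} asks more precisely for $M^*(n,\epsilon)$, the largest number of messages at blocklength $n$ and average error probability $\epsilon\in(0,1)$. Let $W$ be a strictly positive, full-rank square matrix of size $\ell+1\ge2$. The main result of Feng, Li, Lv and Jin \cite[Theorem~5]{feng} is that, for some constant $\theta$ and all $n\ge N_0$,
\begin{equation}\label{eq:target}
\log M^*(n,\epsilon)\ge
\ell\log\left(\frac{\sqrt n}{-\ell\,\Phi^{-1}(\epsilon/|\mathcal R|)}\right)
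+\log\lambda+\theta .
\end{equation}
Here $|\mathcal R|=\ell(\ell+1)$, and $\lambda$ is the fraction of the output simplex, by volume, filled by the reachable distributions $P_XW$. Their proof counts the points of a divergence packing, reduces maximum likelihood errors to errors between neighbors, estimates the second and third moments of a log-likelihood ratio, and applies the Berry--Esseen theorem.

Two other arguments are close to ours. Makur \cite[Theorem~1]{makur} draws i.i.d.\ codewords from a grid of input distributions, inverts the channel on the empirical output distribution, rounds, and applies a concentration inequality. At fixed $\epsilon$ this gives $\frac{\ell}{2}\log n-O(1)$, with a constant that depends on the conditioning of $W$. That suffices for \eqref{eq:target} if $\theta$ may depend freely on $W$ and $\epsilon$, but it produces neither the volume nor the Gaussian quantile. More recently, Feng, Lv, Li and Jin \cite{feng26} obtained a bound with an $o(1)$ remainder for strictly positive matrices of any rank at least two. They use a lattice-point counting theorem, a reduction of nearest-neighbor errors to $\ell(\ell+1)$ half-spaces, and a Gaussian estimate averaged over the lattice. Their coefficient keeps the local variances and can be better than ours; we do not reprove that refinement.

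This paper proves \eqref{eq:target} with $\theta=0$ for every full-rank square $W$ of size at least two, with $N_0$ depending on $W$ and $\epsilon$. The proof \emph{chooses the grid last}. Call a reachable distribution good if, with probability at least $1-\epsilon$, its first $\ell$ empirical frequencies are all within $h/2$ of their means. Some translate of $h\mathbb Z^\ell$ contains at least $h^{-\ell}$ good points per unit of good volume, and these points form a code. For a suitable $h$ of order $1/\sqrt n$, the central limit theorem makes almost every reachable distribution good for large $n$.

Choosing the grid last removes two difficulties. The average over translates is exact, so the boundary of the reachable set costs nothing. Also, the limit theorem is applied to a fixed distribution, rather than to grid points that move with $n$, so no uniform error estimate is required. The ingredients themselves are known: i.i.d.\ encoding with a rounding decoder is Makur's idea, and averaging over translates is Blichfeldt's principle \cite{blichfeldt}, familiar in coding theory from the Bassalygo--Elias argument.

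After the motivation and notation, Section~\ref{sec:model} describes the model. Section~\ref{sec:bounds} gives the nonasymptotic bound, and Section~\ref{sec:gauss} deduces the Gaussian approximation and treats binary channels. Section~\ref{sec:end} concludes. The appendix, which the main proof does not use, revisits the neighbor bound of \cite[Theorem~2]{feng}.

\subsection{Motivation}

Order is lost when packets take different routes through a network \cite{walsh}, and when data are stored in a pool of DNA molecules \cite{heckel}. Without sequence numbers, only the composition of a word carries information. Coding then amounts to estimating a multinomial parameter, and our aim is a proof of \eqref{eq:target} that uses little beyond this fact.

\subsection{Notation}

We write $[\ell]=\{1,\dots,\ell\}$, $\|\cdot\|_\infty$ for the maximum norm, and $\vol$ for Lebesgue measure on $\mathbb R^\ell$. Distributions are row vectors. The symbol $S_{n,q}$ denotes a binomial random variable with $n$ trials and success probability $q$, and $\Phi$ is the standard normal distribution function. The logarithms $\log$ and $\ln$ have bases $2$ and $e$.

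\section{System Model}\label{sec:model}

Let $W$ be a stochastic matrix with finite input alphabet $\mathcal X$ and finite output alphabet $\mathcal Y$. Throughout, $\epsilon\in(0,1)$ and
\[
\ell=\mathsf{rank}(W)-1\ge1 .
\]
Zero entries are allowed, and $W$ is square only where we say so.

As in \cite{makur,feng}, a possibly randomized encoder maps a uniform message from a finite set $\mathcal M$ to a word $X^n$. The DMC acts on each letter, and an independent uniform permutation of the result gives $Y^n$. From $Y^n$ the decoder returns a message or declares failure. The largest $|\mathcal M|$ for which the average error probability can be made at most $\epsilon$ is $M^*(n,\epsilon)$. Requiring a deterministic encoder does not change this number, since one can fix the best realization of each codeword.

If $X^n$ is i.i.d.\ with law $P_X$, then $Y^n$ is i.i.d.\ with law $P_XW$, because a product of identical laws is invariant under permutations.

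\section{Bounds on Rate}\label{sec:bounds}

We introduce coordinates on the reachable distributions, and then bound the code size from below by a volume.

\subsection{Reachable Set and Empirical Frequencies}

The columns of $W$ sum to the all-ones vector, so this vector can be completed to a basis of the column space by $\ell$ columns. Label the corresponding output letters $1,\dots,\ell$, and put
\[
K=\bigl\{\bigl((P_XW)(y)\bigr)_{y\in[\ell]} : P_X\text{ a law on }\mathcal X\bigr\}.
\]
By the choice of columns, the polytope $K\subset[0,1]^\ell$ lies in no affine hyperplane, so $\vol(K)>0$.

If $W$ is square and of full rank, we have simply deleted the last coordinate. This affine map preserves ratios of volumes and sends the output simplex to a simplex of volume $1/\ell!$. In that case
\begin{equation}\label{eq:volume}
\vol(K)=\lambda/\ell! .
\end{equation}

Let $\hat p\in[0,1]^\ell$ list the empirical frequencies of the letters $1,\dots,\ell$ in $Y^n$. For each $p\in K$ there is an i.i.d.\ input under which $n\hat p_y$ has the law of $S_{n,p_y}$ for every $y\in[\ell]$. By the union bound, $\mathbb P[\|\hat p-p\|_\infty\ge h/2]$ is then at most
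\begin{equation}\label{eq:L}
L_n(p,h):=\sum_{y=1}^{\ell}
\mathbb P\left[\left|\frac{S_{n,p_y}}{n}-p_y\right|\ge\frac h2\right].
\end{equation}
This is a Borel function of $p$, being a finite sum of polynomials times indicators of closed sets.

\subsection{Achievability Bound}

The statistic $T$ below will be $\hat p$, except in Section~\ref{sec:binary}.

\begin{theorem}\label{thm:volume}
Fix $n\ge1$, $h>0$, a map $T:\mathcal Y^n\to\mathbb R^\ell$ and a bounded Borel set $G\subset\mathbb R^\ell$. Suppose that for each $p\in G$ there is an i.i.d.\ input under which
\begin{equation}\label{eq:good}
\mathbb P\bigl[\|T(Y^n)-p\|_\infty\ge h/2\bigr]\le\epsilon .
\end{equation}
Then $M^*(n,\epsilon)\ge\vol(G)/h^\ell$.
\end{theorem}

\begin{proof}
The translates of $[0,h)^\ell$ by $h\mathbb Z^\ell$ tile $\mathbb R^\ell$, so
\[
\int_{[0,h)^\ell}\bigl|G\cap(u+h\mathbb Z^\ell)\bigr|\,du=\vol(G).
\]
Hence some set $\mathcal M=G\cap(u+h\mathbb Z^\ell)$ has at least $\vol(G)/h^\ell$ points. Take it as the message set, and send $p\in\mathcal M$ using the input in \eqref{eq:good}. The decoder returns the message at $\|\cdot\|_\infty$-distance less than $h/2$ from $T(Y^n)$, if there is one. There cannot be two, so by \eqref{eq:good} each message has error probability at most $\epsilon$.
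\end{proof}

A first consequence is an explicit bound at every blocklength.

\begin{corollary}\label{cor:explicit}
For every $W$ of rank $\ell+1\ge2$, every $\epsilon\in(0,1)$ and every $n\ge1$,
\[
M^*(n,\epsilon)\ge\vol(K)\left(\frac{n}{2\ln(2\ell/\epsilon)}\right)^{\ell/2}.
\]
\end{corollary}

\begin{proof}
Hoeffding's inequality \cite{hoeffding} states that $\mathbb P[|S_{n,q}/n-q|\ge t]\le2e^{-2nt^2}$ for $t>0$. Thus $L_n(p,h)\le2\ell e^{-nh^2/2}$, which equals $\epsilon$ when $h^2=2\ln(2\ell/\epsilon)/n$. Apply Theorem~\ref{thm:volume} with $T=\hat p$ and $G=K$.
\end{proof}

For full-rank square $W$, this corollary, \eqref{eq:volume} and $\ell!\le\ell^\ell$ already give \eqref{eq:target} with $N_0=1$ and
\[
\theta=\ell\log\frac{-\Phi^{-1}(\epsilon/|\mathcal R|)}{\sqrt{2\ln(2\ell/\epsilon)}} .
\]
This constant depends only on $\ell$ and $\epsilon$, and it tends to $0$ as $\epsilon\to0$. The next section, which does not use the corollary, removes it for large $n$.

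\section{Gaussian Approximation}\label{sec:gauss}

We now fix $W$ and $\epsilon$ and let $n$ grow.

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Let $W$ have rank $\ell+1\ge2$, let $\epsilon\in(0,1)$, and put $z=-\Phi^{-1}(\epsilon/(2\ell))>0$. As $n\to\infty$,
\begin{equation}\label{eq:main}
\log M^*(n,\epsilon)\ge\ell\log\frac{\sqrt n}{z}+\log\vol(K)-o(1).
\end{equation}
If $W$ is square and of full rank, then for every $\theta<\log(\ell^\ell/\ell!)$ there is an $N_0=N_0(W,\epsilon,\theta)$ such that \eqref{eq:target} holds for all $n\ge N_0$.
\end{theorem}

Thus every negative $\theta$ is allowed, and so is $\theta=0$ when $\ell\ge2$. The probabilistic tool is the de Moivre--Laplace theorem \cite[Chapter~VII]{feller}: for fixed $q\in(0,1)$ and $x>0$,
\begin{equation}\label{eq:clt}
\mathbb P\left[\left|\frac{S_{n,q}}n-q\right|\ge\frac{x}{\sqrt n}\right]
\longrightarrow 2\Phi\left(\frac{-x}{\sqrt{q(1-q)}}\right).
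\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let
\[
G_n=\{p\in K: L_n(p,z/\sqrt n)\le\epsilon\}.
\]
Fix $p\in K$ with no coordinate in $\{0,\frac12,1\}$. Then $0<2\sqrt{p_y(1-p_y)}<1$ for every $y$, so \eqref{eq:clt} gives
\begin{align*}
\lim_{n\to\infty}L_n(p,z/\sqrt n)
&=\sum_{y=1}^{\ell}2\Phi\left(\frac{-z}{2\sqrt{p_y(1-p_y)}}\right)\\
&<2\ell\,\Phi(-z)=\epsilon .
\end{align*}
Hence almost every $p\in K$ lies in $G_n$ for all large $n$, and $\vol(G_n)\to\vol(K)$ by bounded convergence. Theorem~\ref{thm:volume} with $T=\hat p$ gives
\[
M^*(n,\epsilon)\ge\vol(G_n)\,(\sqrt n/z)^\ell,
\]
which proves \eqref{eq:main}.

For the last assertion, $2\ell\le\ell(\ell+1)=|\mathcal R|$ implies $z\le-\Phi^{-1}(\epsilon/|\mathcal R|)$. Substituting this and \eqref{eq:volume} into \eqref{eq:main} yields \eqref{eq:target} with $\log(\ell^\ell/\ell!)-o(1)$ in place of $\theta$.
\end{proof}

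\subsection{Approximation of BSC and BEC Permutation Channels}\label{sec:binary}

The proof of \cite[Theorem~5]{feng} is now complete. To reach $\theta=0$ when $\ell=1$ as well, we round $\psi(\hat p)$ instead of $\hat p$, where $\psi(q)=\arcsin\sqrt q$. This is the classical variance-stabilizing transformation, which Wootters \cite{wootters} used to count distinguishable coins.

\begin{proposition}\label{prop:binary}
Let $W$ have rank $2$, write $K=[a,b]$, and put $z=-\Phi^{-1}(\epsilon/2)$ with $\epsilon\in(0,1)$. Then
\begin{equation}\label{eq:binary}
\liminf_{n\to\infty}\frac{M^*(n,\epsilon)}{\sqrt n}
\ge\frac{\psi(b)-\psi(a)}{z}>\frac{b-a}{z}.
\end{equation}
In particular, for a full-rank $2\times2$ matrix, \eqref{eq:target} holds with $\theta=0$ for all large $n$.
\end{proposition}

\begin{proof}
Fix $c>z$, put $h=c/\sqrt n$, and let $G_n$ consist of the points $\psi(q)$ with $q\in K$ and
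\[
\mathbb P\bigl[|\psi(S_{n,q}/n)-\psi(q)|\ge h/2\bigr]\le\epsilon .
\]
For $0<q<1$ we have $\psi'(q)=1/(2\sqrt{q(1-q)})$. By the de Moivre--Laplace theorem and the first-order expansion of $\psi$ at $q$, the variable $\sqrt n\,(\psi(S_{n,q}/n)-\psi(q))$ converges in law to a centered normal variable of variance $1/4$. The displayed probability therefore tends to $2\Phi(-c)<\epsilon$. As before, $\vol(G_n)\to\psi(b)-\psi(a)$.

Apply Theorem~\ref{thm:volume} with $T=\psi(\hat p)$, and then let $c\downarrow z$, to obtain the first inequality in \eqref{eq:binary}. The second holds because $\psi'>1$ on $(0,1)\setminus\{\frac12\}$. For a $2\times2$ matrix, $\lambda=b-a$ and $|\mathcal R|=2$.
\end{proof}

The binary symmetric channel (BSC) with crossover probability $\delta<1/2$ has $K=[\delta,1-\delta]$. The binary erasure channel (BEC) with erasure probability $\eta<1$ has $K=[0,1-\eta]$, if we count one of its two non-erasure letters. Since $M^*(n,\epsilon)$ is an integer, for all large $n$ it is at least
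\begin{equation}\label{eq:bscbec}
\left\lceil\frac{(1-2\delta)\sqrt n}{-\Phi^{-1}(\epsilon/2)}\right\rceil
\quad\text{and}\quad
\left\lceil\frac{(1-\eta)\sqrt n}{-\Phi^{-1}(\epsilon/2)}\right\rceil,
\end{equation}
respectively. These are the bounds of \cite[Theorems~7 and~8]{feng} with zero remainder.

\subsection{Numerical Example}

Take the BSC with $\delta=0.11$ and $\epsilon=10^{-3}$, one of the settings plotted in \cite{feng}. Corollary~\ref{cor:explicit} gives $M^*(n,\epsilon)\ge0.2\sqrt n$ for every $n$. The asymptotic coefficient of $\sqrt n$ is about $0.237$ in \eqref{eq:bscbec}, and about $0.272$ in the arcsine bound of \eqref{eq:binary}.

\section{Conclusion and Discussion}\label{sec:end}

The Gaussian achievability bound \eqref{eq:target} follows from one averaging identity and the normal limit of a single binomial variable. The volume comes from the former, and the quantile from the latter. With $\vol(K)$ as the volume term, the same proof covers every DMC of rank at least two, including those with zero entries.

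All our bounds on $M^*(n,\epsilon)$ are lower bounds, and we do not claim that their constants are optimal. When $W$ has zero entries, even the order $n^{\ell/2}$ can be exceeded, as the noiseless channel shows. The limiting argument gives no value for $N_0$, so Corollary~\ref{cor:explicit} is the bound to use at a prescribed blocklength.

\appendices

\section{The Neighbor Bound}

The proof of \eqref{eq:target} in \cite{feng} passes through a nonasymptotic bound in terms of neighboring grid points \cite[Lemma~1 and Theorem~2]{feng}. We have not needed it, but it too has a short proof, which condenses the concavity argument of \cite[Appendix~B]{feng}. For alphabets of three or more letters, its statement needs an adjustment: neighbors outside the message set must be counted, as they are in the Euclidean analogue \cite[Lemma~2]{feng26}.

Let $\mathbf e_a$ be the unit vector of the letter $a$. Given $h>0$ and a distribution $P$ on $\mathcal Y$, let $\mathcal R_P$ be the set of all strictly positive distributions of the form $P+h(\mathbf e_a-\mathbf e_b)$ with $a\ne b$.

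\begin{proposition}
Let $W$ be strictly positive, and let $\mathcal M$ be a set of reachable output distributions whose differences lie in $h\mathbb Z^{|\mathcal Y|}$. Under i.i.d.\ encoding and maximum likelihood decoding, the message $P\in\mathcal M$ has error probability at most
\begin{equation}\label{eq:neighbor}
\sum_{Q\in\mathcal R_P}\mathbb P\bigl[Q^n(Y^n)\ge P^n(Y^n)\bigr],
\qquad Y^n\sim P^n .
\end{equation}
If $|\mathcal Y|=2$ and $\mathcal M$ consists of consecutive grid points, the sum may be restricted to $\mathcal R_P\cap\mathcal M$.
\end{proposition}

\begin{proof}
For $P'\in\mathcal M\setminus\{P\}$, write
\[
P'-P=h\sum_{s=1}^m(\mathbf e_{a_s}-\mathbf e_{b_s}),
\]
where $P'(a_s)>P(a_s)$ and $P'(b_s)<P(b_s)$. Each $Q_s=P+h(\mathbf e_{a_s}-\mathbf e_{b_s})$ lies coordinatewise between $P$ and $P'$. It therefore belongs to $\mathcal R_P$, and in the stated binary case also to $\mathcal M$. If $P'(y)=P(y)\pm jh$ with $j\ge0$, Bernoulli's inequality gives
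\[
\frac{P'(y)}{P(y)}\le\left(1\pm\frac{h}{P(y)}\right)^{j}
=\prod_{s=1}^m\frac{Q_s(y)}{P(y)} .
\]
Multiply over the letters of $Y^n$. If $P'$ has likelihood at least that of $P$, then so does some $Q_s$. The union bound gives \eqref{eq:neighbor}.
\end{proof}

In \cite[Theorem~2]{feng} the sum is restricted to $\mathcal R_P\cap\mathcal M$ for every alphabet. To see that this can fail, take $h=1/5$ and the full-rank matrix
\[
W=\begin{bmatrix}0.2&0.4&0.4\\0.6&0.2&0.2\\0.4&0.28&0.32\end{bmatrix}.
\]
Every reachable $P$ satisfies $0\le P(3)-P(2)\le0.04$ and $0.2\le P(2)\le0.4$. Hence the reachable points of $h\mathbb Z^3$ are exactly the first two rows. They are not neighbors, so both restricted sums are empty. Yet a strictly positive channel cannot carry two messages with zero error. By Theorem~\ref{thm:main}, the validity of \eqref{eq:target} is unaffected.

\end{document}
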